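\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\hP}{\hat{\mathscr{P}}}
\newcommand{\bP}{\bar{\mathscr{P}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Stability Rates for Rule Extraction from Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stability rate of SIRUS, an algorithm that summarizes a random forest by its most frequent nodes. The existing guarantee is asymptotic and concerns a fixed number $p$ of inputs. Consider $M$ trees, each grown on $a$ of the $n$ observations. For noisy responses and nondegenerate inputs, we prove that the probability that two independent fits select different rules, averaged over the selection threshold, is $O(\sqrt{a/n}+1/\sqrt M)$. The bound does not depend on $p$, holds once $a\ge C\log p$, and requires no separation between splitting criteria or between rule frequencies. Both the rate and the order $\log p$ are optimal. If we only assume continuous marginals, the optimal rate becomes $a\cdot\texttt{mtry}/\sqrt n+1/\sqrt M$, because the trees share quantiles computed on the whole sample. Two examples show that the original theorem needs additional assumptions. We also extend the bounds to the final rule list, either under explicit margins or after a small change to the last two steps of the algorithm.
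\end{abstract}

\section{Introduction}

A short list of rules is useful to a practitioner only if a second sample would have produced much the same list \citep{yu2013}. Methods that extract rules from tree ensembles, such as RuleFit \citep{friedman2008} and Node harvest \citep{meinshausen2010}, often fail this test. SIRUS was designed to pass it, first for classification \citep{benardC} and then for regression \citep{benardR}. It grows a random forest \citep{breiman2001} whose cuts are restricted to empirical quantiles, and retains the nodes whose frequency exceeds a threshold $p_0$.

Theorem 1 of \citet{benardR} asserts that the Dice-Sorensen index between two independent fits tends to one in probability. It assumes that
\begin{enumerate}
\item[(A1)] each of the $M$ trees uses $a$ observations drawn without replacement, where $a\to\infty$, $a/n\to0$ and $M\to\infty$;
\item[(A2)] the input has a positive density on $\R^p$, with continuous, bounded and positive marginal densities, and the response is bounded;
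\end{enumerate}
and that $p_0$ differs from all theoretical node frequencies. The dimension and the distribution are fixed, and no rate is given.

The stability of bagging has since been studied in general. \citet{soloff2024} and \citet{adrian2024} control the effect of deleting one observation. The work closest to ours is that of \citet{sun2026}, who study bagged selectors in the style of \citet{meinshausenB2010} across independent samples. They show that a selection frequency exceeds its mean by $t$ with probability at most $\exp(-2t^2/(a/n+1/M))$, and that this exponential order is sharp. Their base selector must use nothing but its own subsample. SIRUS violates this requirement, since the quantiles are computed on the whole sample. We will see that the inequality can then be false, even under (A1) and (A2).

This article gives optimal finite-sample bounds for SIRUS with its shared quantiles. The main result, Theorem \ref{thm:main}, shows that for noisy responses the rule selection has instability $O(\sqrt{a/n}+1/\sqrt M)$, with a constant free of the dimension, for $p$ as large as $e^{ca}$. In this range, exponentially many cuts may be tied or nearly tied, and the trees need not approach any theoretical tree. Theorem \ref{thm:free} gives a slower rate that needs only continuous marginals. Theorem \ref{thm:lower} shows that both rates, and the restriction on $p$, are sharp. Theorem \ref{thm:final} covers the remaining steps of the algorithm.

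The main technical step is a dimension-free bound on the expected number of near-maximizers among linear forms of bounded independent variables (Lemma \ref{lem:ties}). For Gaussian vectors, the probability of a near tie is bounded under a similar correlation condition by \citet{belloni2024}, and clusters near the maximum are studied in \citet{clusters2026}. On the discrete cube, \citet{odonnell2019} bound the probability of the boundary of a polytope, with a factor that grows with the number of facets. We need a first moment of the cluster size, for possibly discrete variables, with no such factor. Our proof uses softmax smoothing \citep{chatterjee2005} and the zero-bias form of Stein's identity \citep{goldstein1997}. The use of a shared random threshold, and the interpolation argument in our lower bounds, come from the theory of replicable algorithms \citep{impagliazzo2022}.

Section \ref{sec:algo} fixes the notation, and Section \ref{sec:ex} gives two examples of instability. The theorems are stated in Section \ref{sec:theory}, and Section \ref{sec:concl} concludes. Their proofs are in the Supplementary Material.

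\section{SIRUS Algorithm}\label{sec:algo}

Let $\Dn=\{(\bX_i,Y_i)\}_{i\le n}$ be i.i.d.\ copies of $(\bX,Y)\in\R^p\times\R$. The parameters are the number of quantiles $q$, with $2\le q<n$, the depth $d$, the subsample size $a\le n$, the number $m=\texttt{mtry}\le p$ of eligible variables, and the number $M$ of trees.

\paragraph{Rule generation.}
A \emph{cut} is a pair $u=(j,r)$ with $j\le p$ and $1\le r<q$. It sends a point to the left if its $j$-th coordinate is smaller than the $\lceil nr/q\rceil$-th order statistic of $X^{(j)}_1,\dots,X^{(j)}_n$. For continuous marginals, exactly $k_r=\lceil nr/q\rceil-1$ observations go left. Each tree draws a uniform subset $J\subset\{1,\dots,n\}$ of size $a$ and, independently for each node position, a uniform set of $m$ variables. The cuts on these variables are the \emph{candidates} at that node. A candidate is \emph{admissible} if both children contain points of $J$. The \emph{winner} is the admissible cut that most decreases the residual sum of squares, with ties going to the first cut in lexicographic order. A node is a leaf if it has depth $d$ or no admissible cut.

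A \emph{path} $P$ is the sequence of cuts and sides leading to a node. The two \emph{sibling} paths that extend a path $Q$ by a cut $u$ always occur together, and we write $Qu$ for either one. A tree contains fewer than $K=2^{d+1}$ nonempty paths.

\paragraph{Rule selection.}
Let $\hat p(P)$ be the proportion of the trees that contain $P$, and put $p_n(P)=\E[\hat p(P)\mid\Dn]$ and $\bar p(P)=\E[\hat p(P)]$. With $P$ ranging over nonempty paths, define
\[
\hP_t=\{P:\hat p(P)>t\},\qquad \bP_t=\{P:\bar p(P)>t\}.
\]
Both sets have at most $K/t$ elements and contain the nonempty prefixes of their elements. SIRUS selects $\hP_{p_0}$.

\paragraph{Rule set post-treatment.}
The selected paths are scanned by decreasing frequency, with ties resolved in a fixed order. A path is dropped if the indicator of its hyperrectangle is a linear combination of the constant function and the earlier indicators.

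\paragraph{Rule aggregation.}
The rule of a path predicts the mean of the $Y_i$ inside its hyperrectangle for points inside, and the mean of the other $Y_i$ for points outside. Let $\hat\Sigma$ be the empirical covariance matrix of the remaining rules, and $\hat b$ the vector of their empirical covariances with the response. After elimination of the intercept, the nonnegative ridge weights with penalty $\lambda>0$ are $\hat\beta=\beta(\hat\Sigma,\hat b)$, where
\begin{equation}\label{eq:ridge}
\beta(\Sigma,b)=\operatorname*{argmin}_{\beta\ge0}\ \beta^\top(\Sigma+\lambda I)\beta-2b^\top\beta .
\end{equation}
The \emph{final list} consists of the paths with positive weight.

\paragraph{Stability.}
Primes refer to a second fit, with an independent sample and independent trees. The Dice-Sorensen index of the selection is $\hat S_t=2|\hP_t\cap\hP'_t|/(|\hP_t|+|\hP'_t|)$, with $0/0=1$. Thus $\hat S_t<1$ exactly when the two sets differ. To avoid excluding thresholds that depend on the unknown distribution, we also consider the \emph{instability}
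\[
\I=\int_0^1 2t\,\P(\hat S_t<1)\,dt .
\]
This is the probability that the two selections differ when they share a threshold drawn with density $2t$. Since $1-\hat S_t\ge t/(2K)$ whenever $\hat S_t<1$, and $(\int_0^1 f)^2\le\int_0^1 2tf(t)\,dt$ for $0\le f\le 1$, we have
\[
\frac{\I}{4K}\le\int_0^1\E[1-\hat S_t]\,dt\le\sqrt{\I}.
\]

\section{Examples}\label{sec:ex}

The following examples satisfy (A1) and (A2). They explain the form of our results.

\paragraph{Shared quantiles.}
Take $p=1$, $q=10$, $d=2$, $X$ standard Gaussian, $Y=\one_{X\ge0}$, and $\sqrt n\ll a\ll n$. The root is cut at the median with probability tending to one. Let $R_n=k_5-|\{i:X_i<0\}|$, so that $R_n/\sqrt n$ has a nondegenerate centered Gaussian limit.

If $R_n\le0$, all responses in the left child vanish, and the tie there goes to the cut $r=1$. If $R_n>0$, the left child contains $R_n$ responses equal to one. With probability tending to one they all lie above the fourth decile, and $J$ contains a number $v\ge1$ of them, because $a\gg\sqrt n$. A cut with $n_R$ points on its right then leaves the residual sum of squares $v-v^2/n_R$, so the cut $r=4$ wins.

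Hence the frequency of the path ``left of the median, then left of the fourth decile'' converges in law to a Bernoulli variable with parameter $1/2$. For every $p_0\in(0,1)$, the index $\hat S_{p_0}$ therefore fails to converge to one. The convergence of $\hat p$ to a constant, on which the proof in \citet{benardR} rests, does not follow from (A1) and (A2). Breaking ties uniformly, or not splitting pure nodes, also gives a nondegenerate limit.

\paragraph{Ties in the post-treatment.}
Take $p=q=d=2$, $m=1$, $a=\lceil\sqrt n\rceil$, $M=n$ and $0<p_0<1/4$. Let $\bX$ be standard Gaussian and $Y\in\{-1,1\}$, with $\E[Y\mid\bX]=\sign(X^{(1)})/4+\sign(X^{(2)})/8$. With probability tending to one, every subsample meets all four quadrants, and the trees are determined by the random eligible variables. Half-planes have limiting frequency $1/2$, and paths to quadrants have limiting frequency $1/4$.

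The post-treatment keeps two half-planes and one quadrant, which comes from the most frequent of the four possible second-level splits. The difference between two of these four counts is a nondegenerate random walk, so ties have vanishing probability. By symmetry, each split is the most frequent with limiting probability $1/4$. Every rule has positive covariance with $Y$, so for large fixed $\lambda$ all three weights are positive with probability tending to one. With limiting probability at least $1/8$, the two final lists thus contain quadrants on opposite sides of the cut on $X^{(1)}$. This contradicts Theorem 1 of \citet{benardR} as stated, although the selection step is stable here.

\section{Theoretical Analysis}\label{sec:theory}

The $q$-quantiles of a variable divide $\R$ into $q$ bins. A \emph{cell} is obtained by prescribing one bin for each of at most $d+1$ distinct variables. Cells are theoretical or empirical, according to the quantiles used. We consider the following assumptions.
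\begin{enumerate}
\item[(B1)] Each $X^{(j)}$ has a continuous distribution function.
\item[(B2)] Each theoretical cell has probability at least $\gamma>0$.
\item[(B3)] Almost surely, $|Y|\le1$ and $\Var(Y\mid\bX)\ge\sigma^2>0$.
\end{enumerate}
Assumption (A2) implies (B1), (B2) and, after rescaling, $|Y|\le1$. The only addition is the noise condition, and the first example shows that it cannot simply be removed. No density is needed. Assumption (B2) involves $d+1$ variables at a time, that is, three at the default depth. For instance, it holds uniformly in $p$ for Gaussian inputs whose correlation matrices of order $d+1$ have eigenvalues bounded away from zero.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3). There is a constant $C\ge1$, depending only on $(q,d,\gamma,\sigma)$, such that the following statements hold whenever $a\ge C\log(2p)$, with
\[
\eps=C\Big(\sqrt{\frac an}+\frac1{\sqrt M}\Big).
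\]
\begin{enumerate}
\item[(i)] For every path $Q$ of length less than $d$, possibly empty, and every $t>0$,
\[
\P\big(\max_u|\hat p(Qu)-\bar p(Qu)|\ge t\big)\le2e^{-t^2/\eps^2}.
\]
\item[(ii)] For every $p_0\in(0,1)$, with $\Delta=\min_P|\bar p(P)-p_0|$,
\[
\P(\hat S_{p_0}<1)\le4\big(1+|\bP_{p_0}|\big)e^{-\Delta^2/\eps^2}.
\]
\item[(iii)] $\I\le71K\eps$.
\end{enumerate}
\end{theorem}

Statement (ii) is the quantitative form of the original claim for the selection step. If the mean frequencies converge and $p_0$ avoids their limits, the two selections are identical except with probability $O(e^{-c\min(n/a,M)})$. Statement (iii) needs neither limits nor a margin. None of the bounds involves $p$ or $m$. Without (B2) and (B3), a slower rate remains valid.

\begin{theorem}\label{thm:free}
Assume only (B1). For all values of the parameters, statements (i)--(iii) hold with
\[
\eps=C\Big(\frac{dq\,am}{\sqrt n}+\frac1{\sqrt M}\Big),
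\]
where $C\ge1$ is an absolute constant.
\end{theorem}

Here the response need not have any moment, and the inputs may be arbitrarily dependent. Theorem \ref{thm:free} also shows that the lower bound on $a$ in Theorem \ref{thm:main} can be dropped if $C$ is allowed to depend on $p$. The next result shows that neither theorem can be improved in general.

\begin{theorem}\label{thm:lower}
Let $q=2$, $d\ge1$ and $m=p\ge2$. Let $\mathcal F_0$ be the class of laws satisfying (B1), and $\mathcal F_1$ the class of those that also satisfy (B2) and (B3) with $\gamma=3^{-d-2}$ and $\sigma^2=3/4$. There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item[(i)] if $a\ge C\log p$, then $\sup_{\mathcal F_1}\I\ge c\,(\sqrt{a/n}+1/\sqrt M)$;
\item[(ii)] if $a\ge C$, then $\sup_{\mathcal F_0}\I\ge c\min(1,\,am/\sqrt n+1/\sqrt M)$;
\item[(iii)] if $3\le a\le c\log p$, then $\sup_{\mathcal F_1}\I\ge c\,p^{1/4}/\sqrt n$ for all $n\ge n_0(a,p)$ and $M\ge n$.
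\end{enumerate}
\end{theorem}

In the setting of (ii), the selection is thus uniformly stable over $\mathcal F_0$ if and only if $M\to\infty$ and $am=o(\sqrt n)$. By (iii), the dimension-free rate fails by a power of $p$ when $a$ is below a small multiple of $\log p$.

We turn to the final list. The second example shows that the original algorithm needs a further condition. Apply the post-treatment to $\bP_{p_0}$, using the frequencies $\bar p$. For the resulting deterministic list, put
\[
\bar\beta=\beta(\E\hat\Sigma,\E\hat b),\qquad \bar z=(\E\hat\Sigma+\lambda I)\bar\beta-\E\hat b\ \ge0 .
\]
Let $\Delta_*$ be the minimum of $\Delta$, the coordinates of $\bar\beta+\bar z$, and the differences $|\bar p(P)-\bar p(P')|$ between distinct non-sibling paths of $\bP_{p_0}$.

Alternatively, all margins can be avoided by two changes, which define \emph{rounded SIRUS}. The post-treatment ranks paths by $\lceil\log_2(\hat p(P)/p_0)\rceil$, with ties resolved in a fixed order. This leaves the span of the retained indicators and the constant function unchanged. The final list then consists of the paths whose weight exceeds a small number $\eta$.

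\begin{theorem}\label{thm:final}
Assume the hypotheses of Theorem \ref{thm:main}, or those of Theorem \ref{thm:free} together with $|Y|\le1$, and let $\eps$ be the corresponding rate.
\begin{enumerate}
\item[(i)] The final lists of two fits of SIRUS differ with probability at most $C\exp(-\Delta_*^2/(C\eps^2))$, where $C$ depends only on $(d,\lambda,p_0)$.
\item[(ii)] Fix $\tau\in(0,1/2]$ and $\eta_0>0$. Draw $(p_0,\eta)$ uniformly on $[\tau,2\tau]\times[0,\eta_0]$, once for both fits. The final lists of two fits of rounded SIRUS differ with probability at most $C\eps$, where $C$ depends only on $(d,\lambda,\tau,\eta_0)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:concl}

Sharing quantiles between trees has a cost that depends on the data. For noisy responses and nondegenerate inputs, it is at most a constant factor, even with exponentially many variables. In the worst case, it replaces $\sqrt{a/n}$ by $am/\sqrt n$. Our constants are not optimized, and the lower bounds are proved for median cuts with all variables eligible. Like the original theorem, our results concern subsampling without replacement. They give no information on the bootstrap with $a=n$, or on a threshold tuned by cross-validation.

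\begin{thebibliography}{99}

\bibitem[Adrian et~al.(2024)]{adrian2024}
Adrian, M., Soloff, J.~A., and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. \emph{arXiv:2410.18268}.

\bibitem[arXiv:2612.44832(2026)]{clusters2026}
arXiv:2612.44832 (2026). Near-optimal clusters in dependent Gaussian vectors. Preprint.

\bibitem[Belloni et~al.(2024)]{belloni2024}
Belloni, A., Fang, E.~X., and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. \emph{arXiv:2408.13348}.

\bibitem[B\'enard et~al.(2021a)]{benardC}
B\'enard, C., Biau, G., Da~Veiga, S., and Scornet, E. (2021a). SIRUS: Stable and interpretable rule set for classification. \emph{Electronic Journal of Statistics}, 15:427--505.

\bibitem[B\'enard et~al.(2021b)]{benardR}
B\'enard, C., Biau, G., Da~Veiga, S., and Scornet, E. (2021b). Interpretable random forests via rule extraction. In \emph{AISTATS}, PMLR 130:937--945. \emph{arXiv:2004.14841}.

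\bibitem[Breiman(2001)]{breiman2001}
Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45:5--32.

\bibitem[Chatterjee(2005)]{chatterjee2005}
Chatterjee, S. (2005). A simple invariance theorem. \emph{arXiv:math/0508213}.

\bibitem[Friedman and Popescu(2008)]{friedman2008}
Friedman, J. and Popescu, B. (2008). Predictive learning via rule ensembles. \emph{The Annals of Applied Statistics}, 2:916--954.

\bibitem[Goldstein and Reinert(1997)]{goldstein1997}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{The Annals of Applied Probability}, 7:935--952.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022}
Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}.

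\bibitem[Meinshausen(2010)]{meinshausen2010}
Meinshausen, N. (2010). Node harvest. \emph{The Annals of Applied Statistics}, 4:2049--2072.

\bibitem[Meinshausen and B\"uhlmann(2010)]{meinshausenB2010}
Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{Journal of the Royal Statistical Society, Series B}, 72:417--473.

\bibitem[O'Donnell et~al.(2019)]{odonnell2019}
O'Donnell, R., Servedio, R.~A., and Tan, L.-Y. (2019). Fooling polytopes. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}.

\bibitem[Pinelis(1994)]{pinelis1994}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{The Annals of Probability}, 22:1679--1706.

\bibitem[Soloff et~al.(2024)]{soloff2024}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024). Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25. \emph{arXiv:2301.12600}.

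\bibitem[Sun and Melikechi(2026)]{sun2026}
Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: Fundamental limits and how bagging helps. \emph{arXiv:2612.31638}.

\bibitem[Yu(2013)]{yu2013}
Yu, B. (2013). Stability. \emph{Bernoulli}, 19:1484--1500.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:main}: Dimension-Free Stability}\label{app:main}

The constants $c,C>0$ may change from line to line, and depend only on the parameters named in the statement being proved. We use two facts repeatedly.

\paragraph{Vector martingales.}
For a random vector $Z$, let $\|Z\|_\psi=\inf\{s>0:\E\exp(\|Z\|_\infty^2/s^2)\le2\}$. This is a norm. If $\|Z\|_\psi\le s$, then $\P(\|Z\|_\infty\ge t)\le2e^{-t^2/s^2}$ for all $t$. Conversely, this tail bound implies $\|Z\|_\psi\le2s$. Let $0<\alpha\le1/2$, and let $(Z_i)$ be a martingale started at zero whose increments have $\ell_{1/\alpha}$-norm at most $b$. Since $\ell_{1/\alpha}$ is $(2,\sqrt{1/\alpha-1})$-smooth, Theorem 3.5 of \citet{pinelis1994} gives $\P(\|Z_k\|_{1/\alpha}\ge t)\le2\exp(-\alpha t^2/(2kb^2))$ in any dimension. Therefore
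\begin{equation}\label{eq:pinelis}
\|Z_k\|_\psi\le3b\sqrt{k/\alpha}.
\end{equation}
Through the Doob martingale, this bound applies to a centered function of $k$ independent variables that almost surely changes by at most $b$ when one variable is resampled.

\paragraph{Boundary points.}
A \emph{design} is a sequence of $n$ inputs with no ties in any coordinate. Suppose that two designs differ only at index $i_0$. For a cut $u=(j,r)$, let $i(u)$ be the index of the $k_r$-th smallest $j$-th coordinate among the other $n-1$ points. Those below $i(u)$ go left in both designs, and those above it go right. Hence
\begin{equation}\label{eq:boundary}
\text{only the points $i_0$ and $i(u)$ can change sides of the cut $u$.}
\end{equation}

Replacing one observation thus moves up to one further point for each cut. When $p$ is large, most subsamples may contain some of these points. Such a point matters only if its own cut nearly wins, so we begin by counting near-winners.

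\begin{lemma}\label{lem:ties}
Let $Y=(Y_1,\dots,Y_N)$, with $N\le a$, have independent coordinates in $[-1,1]$ with variances $\sigma_i^2\ge\sigma^2>0$. Let $\W$ be a finite set of at least two unit vectors of $\R^N$ such that $\|w\|_\infty\le B/\sqrt a$ for all $w\in\W$, and $\langle w,w'\rangle\le1-\rho$ for $w\ne w'$, where $0<\rho\le1$. For $D>0$ and $u\in\W$, define
\[
\N=\Big\{w\in\W:\langle w,Y\rangle\ge\max_{w'\in\W}\langle w',Y\rangle-\frac D{\sqrt a}\Big\},\qquad
e_u=\E\big[|\N|\,\one_{u\in\N,\ |\N|\ge2}\big].
\]
Put $\alpha=\rho/16$. There is $C=C(B,D,\rho,\sigma)$ such that $a\ge C\log|\W|$ implies $\|(e_u)_{u\in\W}\|_{1/\alpha}\le C/\sqrt a$.
\end{lemma}

\begin{proof}
\textbf{(i) Integration by parts.}
Let $\xi_i=(Y_i-\E Y_i)/\sigma_i^2$. For every smooth vector field $F$ on $[-1,1]^N$,
\begin{equation}\label{eq:stein}
\E\dv F(Y)\le\E\langle\xi,F(Y)\rangle+2\sum_{i=1}^N\E\sup_{y_i\in[-1,1]}|\partial_i^2F_i|,
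\end{equation}
where the other coordinates are held at their values in $Y$. Indeed, condition on these coordinates, and let $Y_i'$ be an independent copy of $Y_i$. Then
\[
\E[\xi_iF_i]=\E\big[(Y_i-Y_i')(F_i(Y_i)-F_i(Y_i'))\big]/(2\sigma_i^2).
\]
This is an average of difference quotients of $F_i$, with weights $(Y_i-Y_i')^2/(2\sigma_i^2)$ of mean one. Both it and $\E\partial_iF_i$ lie in the range of $\partial_iF_i$ on $[-1,1]$, an interval of length at most $2\sup|\partial_i^2F_i|$.

Let $\omega=\delta\sqrt a$, where $\delta\in(0,1]$ will be chosen small in terms of $(B,\rho)$. Define the following functions of $y\in[-1,1]^N$:
\[
\nu_w=\frac{e^{\omega\langle w,y\rangle}}{\sum_{w'}e^{\omega\langle w',y\rangle}},\qquad
\nu_*=\max_w\nu_w,\qquad
\bar w=\sum_w\nu_ww,\qquad
\tilde w=\frac{\sum_w\nu_w^4w}{\sum_w\nu_w^4}.
\]
Then $\nabla\log\nu_w=\omega(w-\bar w)$. Fix $u\in\W$, and set
\[
g=\nu_u^\alpha,\qquad h=g\,(1-\nu_u),\qquad H=h\,\Big(\sum_w\nu_w^4\Big)^{-3/8},\qquad s_u=(\E\nu_u)^\alpha .
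\]
Jensen's inequality gives $(\E g^2)^{1/2}\le s_u$. Since $\nu_*^4\le\sum_w\nu_w^4\le\nu_*^3$,
\begin{equation}\label{eq:Hbounds}
h\,\nu_*^{-9/8}\le H\le h\,\nu_*^{-3/2}\le g\,|\W|^{3/2}.
\end{equation}
Changing one coordinate of $y$ multiplies each $\nu_w$ by a factor between $e^{-4B}$ and $e^{4B}$. The same holds for $1-\nu_u=\sum_{w\ne u}\nu_w$. So $h$ and $H$ change by at most a factor $C_B$, where $C_B$ denotes a constant depending only on $B$. This handles the suprema in \eqref{eq:stein} below.

\smallskip\noindent\textbf{(ii) Bound on $\E h$.}
Take $F=g\,u$. Its divergence is $\alpha\omega g\langle u,u-\bar w\rangle\ge\alpha\rho\omega h$. Moreover,
\[
\partial_i^2g=\omega^2g\Big(\alpha^2(u_i-\bar w_i)^2-\alpha\sum_w\nu_w(w_i-\bar w_i)^2\Big).
\]
Both $(u_i-\bar w_i)^2$ and the last sum are at most $\sum_w\nu_w(w_i-u_i)^2\le4B^2(1-\nu_u)/a$. Thus $|\partial_i^2F_i|\le8\alpha\delta^2B^3h/\sqrt a$, and the remainder in \eqref{eq:stein} is at most $C_B\alpha\delta\omega\,\E h$. By the Cauchy-Schwarz inequality, $\E[g\langle\xi,u\rangle]\le s_u/\sigma$. If $C_B\delta\le\rho/2$, we obtain
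\begin{equation}\label{eq:h}
\E h\le\frac{2s_u}{\alpha\rho\sigma\omega}.
\end{equation}

\smallskip\noindent\textbf{(iii) Bound on $\E H$.}
Now take $F=H\bar w$, and write $z=\|\bar w\|_2\le1$. We have $\dv\bar w=\omega(1-z^2)$ and
\[
\omega^{-1}\nabla\log H=\Big(\alpha-\frac{\nu_u}{1-\nu_u}\Big)(u-\bar w)+\frac32(\bar w-\tilde w).
\]
Using $\|u-\bar w\|_2\le2(1-\nu_u)$ and $\|\tilde w\|_2\le1$, we get
\[
\dv F\ge\omega H\big(1-z^2+\tfrac32(z^2-z)-2\alpha-2\nu_u\big).
\]
Here $1-z^2+\frac32(z^2-z)=(1-z)(1-z/2)\ge(1-z^2)/4$, and
\[
1-z^2=\sum_{w,w'}\nu_w\nu_{w'}(1-\langle w,w'\rangle)\ge\rho(1-\nu_*).
\]
Hence $\dv F\ge\omega H(\rho/8-3\nu_*)$. If $\nu_*>\rho/48$, then $H\le(48/\rho)^{3/2}h$ by \eqref{eq:Hbounds}. So in all cases
\begin{equation}\label{eq:div}
\dv F\ge\omega\big(\rho H/16-Ch\big).
\end{equation}

The function $\log H$ is a combination, with bounded coefficients, of a bounded number of terms $\log\sum_{w\in\W'}e^{k\omega\langle w,y\rangle}$, where $\W'\subset\W$ and $k\in\{1,4\}$. Also, $\omega\bar w_i$ is the derivative of such a term in $y_i$. For $l\le3$, the $l$-th derivative of such a term in $y_i$ is the $l$-th cumulant of a variable bounded by $4\delta B$, so its absolute value is at most $C_B\delta^l$. It follows that $|\partial_i^2(H\bar w_i)|\le C_B\delta^3H/\omega$. The remainder in \eqref{eq:stein} is therefore at most $C_B\delta\omega\,\E H$. We fix $\delta$ so that $C_B\delta\le\rho/64$.

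Finally, let $\Xi=\max_w\langle\xi,w\rangle$, so that $\langle\xi,\bar w\rangle\le\Xi\le2\sqrt a/\sigma^2$. Hoeffding's inequality gives $\P(\Xi>\rho\omega/64)\le|\W|e^{-ca}$. By \eqref{eq:Hbounds} and the Cauchy-Schwarz inequality,
\[
\E\langle\xi,F\rangle\le\frac{\rho\omega}{64}\E H+\frac{2\sqrt a}{\sigma^2}|\W|^2e^{-ca/2}s_u\le\frac{\rho\omega}{64}\E H+Cs_u
\]
when $a\ge C\log|\W|$. Together with \eqref{eq:stein}, \eqref{eq:h} and \eqref{eq:div}, this yields $\rho\omega\,\E H/32\le C\omega\,\E h+Cs_u\le Cs_u$. Thus $\E H\le Cs_u/\sqrt a$.

\smallskip\noindent\textbf{(iv) Conclusion.}
Every $w\in\N$ has $\nu_w\ge e^{-D}\nu_*$, so $|\N|\le e^D/\nu_*$. If $u\in\N$ and $|\N|\ge2$, then $1-\nu_u\ge e^{-D}\nu_u$, which gives $1-\nu_u\ge e^{-D}/2$. On this event, since $\alpha\le1/8$, \eqref{eq:Hbounds} shows that $H\ge c\,\nu_*^{\alpha-9/8}\ge c/\nu_*\ge ce^{-D}|\N|$. Hence $e_u\le Cs_u/\sqrt a$. The lemma follows because $\sum_us_u^{1/\alpha}=1$.
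\end{proof}

We now apply this to one node. Fix a version of the conditional law of $Y$ that satisfies (B3) everywhere. Let $\kappa=\gamma/16$, $\rho=\kappa/2$ and $\alpha=\rho/16$. For a design $x$, let $\mu(x)$ be the smallest proportion of the $n$ points in an empirical cell. There are at most $(2pq)^{d+1}$ cells. The winner at a path $Q$ is defined from its hyperrectangle and from the candidates at its position, whether or not $Q$ belongs to the tree. It is void if no cut is admissible.

\begin{lemma}\label{lem:node}
Let $x,x'$ be designs that differ only at $i_0$, with $\mu(x)\ge4\kappa$. Draw the responses from their conditional laws, using the same values in both designs except at $i_0$, and use the same tree randomization. For a path $Q$ of length less than $d$, let $E_u$ be the event that $u$ is the winner at $Q$ for exactly one of the designs. There is $C=C(q,d,\gamma,\sigma)$ such that $a\ge C\log(2p)$ implies
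\[
\|(\P(E_u))_u\|_{1/\alpha}\le C\sqrt a/n .
\]
\end{lemma}

\begin{proof}
By the triangle inequality we may fix the candidates. Call a cut \emph{proper} if it is a candidate that divides the hyperrectangle of $Q$ into two nonempty parts. This does not depend on the design, and every admissible cut is proper.

\smallskip\noindent\textbf{(i) Geometry of the CART criterion.}
Suppose that every empirical cell contains at least $\kappa a$ points of the subsample. Both children of a proper cut $v$ contain a cell, so their sizes satisfy $n_L,n_R\ge\kappa a$, and $v$ is admissible. Let $w_v$ be the indicator of the left child, centered and normalized to a unit vector on the $N=n_L+n_R$ points of the node. The decrease of the residual sum of squares is $V_v^2/a$, where
\[
V_v=\sqrt a\,\langle w_v,Y\rangle=\sqrt{\frac{a\,n_Ln_R}{n_L+n_R}}\Big(\frac{t_L}{n_L}-\frac{t_R}{n_R}\Big)
\]
and $t_L,t_R$ are the sums of the responses in the children. Thus $V_v/a$ is a smooth function of $(n_L,n_R,t_L,t_R)/a\in[\kappa,1]^2\times[-1,1]^2$. Consequently $V_v$ is $C$-Lipschitz in $(n_L,n_R,t_L,t_R)$.

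We have $\|w_v\|_\infty\le(\kappa a)^{-1/2}$, and the two values taken by $w_v$ differ by $\sqrt{N/(n_Ln_R)}\ge2/\sqrt a$. Let $v'\ne v$ be proper. Since $Q$, $v$ and $v'$ involve at most $d+1$ variables, the node contains two cells that are separated by $v$ but not by $v'$: take the two bins adjacent to $v$, and common bins for the other variables. On one of these cells, $w_v-w_{v'}$ has absolute value at least $1/\sqrt a$. Likewise, so does $w_v+w_{v'}$ on one of them. Hence $\|w_v\pm w_{v'}\|_2^2\ge\kappa$, that is, $|\langle w_v,w_{v'}\rangle|\le1-\rho$. If there is a proper cut, Lemma \ref{lem:ties} therefore applies to $\W=\{\pm w_v:v\text{ proper}\}$, which has at most $2pq$ elements. If there is none, all the events $E_u$ are empty.

\smallskip\noindent\textbf{(ii) Switching.}
For a cut $v$, let $I_v$ consist of $i_0$, $i(v)$, and the points $i(v')$ for the cuts $v'$ of $Q$. Then $|I_v|\le d+1$. If $J$ misses $I_v$, then by \eqref{eq:boundary} the cut $v$ has the same admissibility and the same criterion in both designs. So if the two winners differ, $J$ meets $I_v$ for one of the winners $v$, and $E_v$ holds for that cut. Consequently,
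\begin{equation}\label{eq:switch}
\P(E_u)\le\frac an\sum_v\sum_{i\in I_v}\P(E_u\cap E_v\mid i\in J).
\end{equation}
Let $J^i=J$ if $i\in J$. Otherwise, obtain $J^i$ by replacing a uniformly chosen element of $J$ with $i$. By symmetry, $J^i$ has the law of $J$ given $i\in J$.

Call $J$ \emph{balanced} if it has at least $2\kappa a$ points in every cell of $x$. By the inequality of \citet{hoeffding1963} for sampling without replacement, this fails with probability at most $(2pq)^{d+1}e^{-8\kappa^2a}$. Suppose that $J$ is balanced. A cell is bounded by at most $2(d+1)$ cuts. Passing from $(x,J)$ to $(x,J^i)$ or to $(x',J^i)$ therefore removes at most $2d+4\le\kappa a$ points from it, and (i) applies to all three configurations. The numbers $n_L,n_R,t_L,t_R$ change by $O(d)$, so every $V_v$ changes by at most a constant $D/2$.

Let $\N$ be the set of Lemma \ref{lem:ties} for the configuration $(x,J)$. It does not depend on $i$. If $E_u\cap E_v$ holds for the subsample $J^i$, there are two distinct winners, and each has one of its two signed vectors in $\N$. Then $|\N|\ge2$, and $\N$ meets both $\{\pm w_u\}$ and $\{\pm w_v\}$. At most $|\N|$ cuts $v$ have the last property. Hence \eqref{eq:switch} gives, for every proper $u$,
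\[
\P(E_u)\le\frac{(d+1)a}n\Big(\E\big[\one_{J\text{ balanced}}\,(e_{w_u}+e_{-w_u})\big]+pq\,(2pq)^{d+1}e^{-8\kappa^2a}\Big),
\]
where $e$ is computed conditionally on $J$. Take the $\ell_{1/\alpha}$-norm in $u$. The first term in parentheses contributes at most $C/\sqrt a$ by Lemma \ref{lem:ties}. So does the second, since there are at most $pq$ cuts and $a\ge C\log(2p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(i) Concentration of the frequencies.}
Fix $Q$, and regard $\hat p$, $p_n$ and $\bar p$ as vectors indexed by the cuts $u$ that extend $Q$. Let $G(x)$ be the expectation of $p_n$ given that the design is $x$, and write
\[
\hat p-\bar p=(\hat p-p_n)+(p_n-G)+(G-\E G).
\]
The indicator vector of one tree has at most one nonzero entry. Given $\Dn$, the trees are independent, so \eqref{eq:pinelis} gives $\|\hat p-p_n\|_\psi\le C/\sqrt M$.

Given the design, $p_n-G$ is the average over all subsamples $J$ of centered vectors of Euclidean norm at most $2$, each depending only on $(Y_i)_{i\in J}$. As in \citet{hoeffding1963}, rewrite it as an average, over the permutations of the indices, of means over $\lfloor n/a\rfloor$ disjoint subsamples. Disjoint subsamples are conditionally independent. So \eqref{eq:pinelis} and the triangle inequality give $\|p_n-G\|_\psi\le C\sqrt{a/n}$.

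For the last term, take $x,x'$ as in Lemma \ref{lem:node}, with coupled trees $T,T'$. Let $W,W'$ be the indicator vectors of the winners at $Q$. Then
\[
G(x)-G(x')=\E\big[(\one_{Q\in T}-\one_{Q\in T'})W\big]+\E\big[\one_{Q\in T'}(W-W')\big].
\]
The $u$-th coordinate of the second term is at most $\P(E_u)$ in absolute value. The norm of the first is at most the probability that $Q$ belongs to exactly one tree. In that case some cut of $Q$ wins at the preceding prefix for exactly one design. Applying Lemma \ref{lem:node} to $Q$ and its prefixes, we obtain
\[
\|G(x)-G(x')\|_{1/\alpha}\le C\sqrt a/n\qquad\text{if }\mu(x)\ge\gamma/4 .
\]
Let $\chi=\min(1,(4\mu/\gamma-1)_+)$. This function vanishes when $\mu\le\gamma/4$, equals one when $\mu\ge\gamma/2$, and by \eqref{eq:boundary} changes by at most $C/n$ when one point is replaced. Hence, for any two designs that differ at one index,
\[
\|\chi(x)G(x)-\chi(x')G(x')\|_{1/\alpha}\le\chi(x)\|G(x)-G(x')\|_{1/\alpha}+|\chi(x)-\chi(x')|\le C\sqrt a/n .
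\]
By \eqref{eq:pinelis}, $\|\chi G-\E[\chi G]\|_\psi\le C\sqrt{a/n}$.

It remains to remove $\chi$. The number of points on which the empirical and theoretical versions of the cut $(j,r)$ disagree is the distance from $k_r$ to a binomial $(n,r/q)$ variable. Outside an event of probability $C(2pq)^{d+1}e^{-cn}$, all these numbers are at most $\gamma n/(8(d+1))$, and every theoretical cell has at least $3\gamma n/4$ points. Then $\mu\ge\gamma/2$. Since $n\ge a\ge C\log(2p)$, we get $\P(\chi<1)\le e^{-cn}$. So $(1-\chi)G$ and its mean both have $\psi$-norm at most $C/\sqrt n$. Adding the bounds proves (i).

\smallskip\noindent\textbf{(ii) Fixed threshold.}
If $\hP_{p_0}\ne\bP_{p_0}$, take a shortest path $P$ in their symmetric difference. Its parent is empty or belongs to both sets, and $|\hat p(P)-\bar p(P)|\ge\Delta$. Statement (ii) follows from (i) by a union bound over the $1+|\bP_{p_0}|$ possible parents and the two fits.

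\smallskip\noindent\textbf{(iii) Averaged threshold.}
Similarly, a shortest path of $\hP_t\setminus\bP_{t/2}$ has one of at most $1+2K/t$ possible parents, so
\begin{equation}\label{eq:light}
\P(\hP_t\not\subset\bP_{t/2})\le\frac{6K}t\,e^{-t^2/(4\eps^2)}.
\end{equation}
If $\hP_t\subset\bP_{t/2}$ and $\hP_t\ne\bP_t$, then some $P$ with $t<2\bar p(P)$ satisfies $|\hat p(P)-\bar p(P)|\ge|t-\bar p(P)|$. Since $\sum_P\bar p(P)\le K$,
\[
\frac\I2\le\sum_P\int_0^{2\bar p(P)}4t\,e^{-(t-\bar p(P))^2/\eps^2}dt+12K\int_0^\infty e^{-t^2/(4\eps^2)}dt\le20\sqrt\pi\,K\eps .
\]
This proves (iii), as $40\sqrt\pi<71$.
\end{proof}

\section{Proof of Theorem \ref{thm:free}: Continuous Marginals}

\begin{proof}
Fix $Q$ and the eligible variables. Whether $Qu$ belongs to the tree depends only on the responses in $J$ and on the sides of the points of $J$ for the candidates at $Q$ and its prefixes. There are at most $dm(q-1)$ such cuts. By \eqref{eq:boundary}, replacing one observation leaves the indicator vector unchanged unless $J$ meets a given set of at most $dmq$ indices. This has probability at most $dq\,am/n$. So $(p_n(Qu))_u$ changes by at most $\sqrt2\,dq\,am/n$ in Euclidean norm, and \eqref{eq:pinelis} gives $\|p_n-\bar p\|_\psi\le6dq\,am/\sqrt n$. As before, $\|\hat p-p_n\|_\psi\le C/\sqrt M$. This proves statement (i), from which (ii) and (iii) were derived above without further assumptions.
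\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Lower Bounds}

Since $q=2$, we identify cuts with variables. Each cut sends $k=\lceil n/2\rceil-1$ points to the left. In this section, $\hat p$, $p_n$ and $\bar p$ refer to the event that cut $1$ wins at the root, and $Z=\hat p^2$. We have $\E[Z\mid\Dn]=\varphi(p_n)$, where $\varphi(t)=(1-1/M)t^2+t/M$. The two selections differ at every threshold strictly between $\hat p$ and $\hat p'$. Hence
\begin{equation}\label{eq:low}
\I\ge\E|Z-Z'|\ge\max\big(\E|Z-\E Z|,\ \E|\varphi(p_n)-\varphi(p_n')|\big).
\end{equation}

Consider laws indexed by $\theta$ in an interval, with Kullback-Leibler divergences at most $C(\theta-\theta')^2$, and let $\I_*$ be the supremum of $\I$ over this family. By \eqref{eq:low}, the event $|Z-\E_\theta Z|\le4\I_*$ has probability at least $3/4$ under $\theta$. If $|\theta-\theta'|\le c/\sqrt n$, Pinsker's inequality shows that the two laws of $Z$ are at total variation distance less than $1/2$. The two events then intersect, so the two means differ by at most $8\I_*$. Subdividing the interval, we find that for all $\theta,\theta'$,
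\begin{equation}\label{eq:chain}
|\E_\theta Z-\E_{\theta'}Z|\le C\,\I_*\,(1+\sqrt n\,|\theta-\theta'|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{(i) Noisy responses.}
Let $\bX$ be uniform on $[-1,1]^p$, let $s_j=\sign X^{(j)}$, and let $Y\in\{-1,1\}$ satisfy
\[
\E[Y\mid\bX]=(\tfrac14+\theta)s_1+(\tfrac14-\theta)s_2,\qquad|\theta|\le\theta_1=L/\sqrt a\le\tfrac18,
\]
where $L$ is a large absolute constant. These laws belong to $\mathcal F_1$ and satisfy the divergence bound. Let $\hat s_j=\pm1$ denote the side of the empirical cut $j$, and let bars denote averages over $J$. The winner maximizes
\[
\frac{|V_j|}a=\frac{|\overline{Y\hat s_j}-\overline Y\,\overline{\hat s_j}|}{(1-\overline{\hat s_j}^{\,2})^{1/2}},
\]
which we set to zero for an inadmissible cut. The difference $\hat s_j-s_j$ has constant sign over the sample, so $|\overline{Y\hat s_j}-\overline{Ys_j}|\le|\overline{\hat s_j}-\overline{s_j}|$. The averages $\overline Y$, $\overline{s_j}$ and $\overline{Ys_j}$ have i.i.d.\ terms, and the first two are centered. The average $\overline{\hat s_j}$ is a mean without replacement from a population whose mean lies in $[0,2/n]$. Hoeffding's inequalities thus give, for $0<t\le1$,
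\[
\P\big(\big||V_j|/a-|\E[Ys_j]|\big|>t\big)\le Ce^{-cat^2}.
\]
Use $t=\theta_1/2$ for $j\le2$ and $t=1/8$ for $j\ge3$. For $L$ large and $a\ge C\log p$, we get $\bar p\ge3/4$ at $\theta_1$ and $\bar p\le1/4$ at $-\theta_1$. Hence $\E_{\theta_1}Z-\E_{-\theta_1}Z\ge9/16-1/4$, and \eqref{eq:chain} yields $\I_*\ge c\sqrt{a/n}$.

By continuity, $\bar p=1/2$ for some $\theta$, which we now fix. Suppose first that $p_n\in[1/4,3/4]$ with probability at least $1/10$. Given such a sample, $M\hat p$ is binomial, and $\E[|\hat p-y|\mid\Dn]\ge c/\sqrt M$ for all $y$. This gives $\E[|Z-y^2|\mid\Dn]\ge c/\sqrt M$ for $y\ge1/8$. The same bound holds for $0\le y<1/8$ because $\varphi(p_n)\ge1/16$. By \eqref{eq:low}, $\I\ge c/\sqrt M$.

Otherwise, the events $\{p_n<1/4\}$ and $\{p_n>3/4\}$ have total probability above $9/10$. Each has probability at most $2/3$, since $\E p_n=1/2$, and hence at least $1/5$. As $\varphi(3/4)-\varphi(1/4)=1/2$, \eqref{eq:low} gives $\I\ge c$.

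\smallskip\noindent\textbf{(ii) Continuous marginals.}
The term $1/\sqrt M$ follows from (i) with two variables, the others being copies of $X^{(2)}$. For the other term, let each observation have one of three types:
\begin{center}
\begin{tabular}{ccccc}
\hline
Type & Probability & $Y$ & $X^{(1)}$ & $X^{(j)}$, $j\ge2$\\
\hline
1 & $1/2$ & $0$ & uniform on $[0,1]$ & equal to $X^{(1)}$\\
2 & $1/4$ & $0$ & uniform on $[2,3]$ & uniform on $[1,2]$\\
3 & $1/4$ & $1$ & uniform on $[1,2]$ & uniform on $[2,3]$\\
\hline
\end{tabular}
\end{center}
For types 2 and 3 the coordinates are independent. Let $n_l$ and $N_l$ count the points of type $l$ in the sample and in $J$. Given $\Dn$, cut $1$ is admissible with a deterministic probability $s\ge1/2$, so $p_n\le s$. The event $n_1\ge k$ has probability at least $1/2$. On this event all cuts induce the same partition, and $p_n=s$. Since $\varphi(s)-\varphi(t)\ge s(s-t)$ for $0\le t\le s$, \eqref{eq:low} gives
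\[
\I\ge\tfrac14\,\E[s-p_n]=\tfrac14\,\P(\text{cut $1$ is admissible and loses}).
\]
Recall that $n\ge a\ge C$. By the central limit theorem and Hoeffding's inequalities, with probability at least $c$ we have
\[
0.45\,n\le n_1\le k-\sqrt n,\qquad n_2,n_3\ge n/5,\qquad N_1\ge N_2\ge a/10,\qquad N_3\ge1 .
\]
Condition on such types and such a $J$. The left side of cut $1$ consists of all points of type 1 and some points of type 3. For $j\ge2$, the left side consists of all points of type 1 and a uniform set of $k-n_1\ge\sqrt n$ points of type 2, independently over $j$. At least one of these $m-1$ sets meets $J$ with probability at least
\[
1-(1-N_2/n_2)^{(m-1)\sqrt n}\ge1-e^{-a(m-1)/(10\sqrt n)}\ge c\min(1,am/\sqrt n).
\]
Suppose that the set of cut $j$ does. Up to a common additive term, the criterion is $t_L^2/n_L+t_R^2/n_R$. Cuts $1$ and $j$ are admissible, and the criterion of cut $j$ is at least $N_3^2/(N_2+N_3-1)$. If cut $1$ sends $v\le N_3$ subsampled points of type 3 to the left, its criterion is
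\[
v\,\frac v{N_1+v}+(N_3-v)\,\frac{N_3-v}{N_2+N_3-v}\le\frac{N_3^2}{N_2+N_3},
\]
because both fractions on the left are at most $N_3/(N_2+N_3)$. So cut $1$ loses, which proves (ii).

\smallskip\noindent\textbf{(iii) Small subsamples.}
Let $0\le\theta\le\theta_1=p^{-1/2}$. The absolute values of the coordinates are i.i.d.\ uniform on $[0,1]$. Independently of them, a point is \emph{mixed} with probability $1/2$, and then has i.i.d.\ symmetric signs. It is \emph{negative} with probability $1/4-\theta$ and \emph{positive} with probability $1/4+\theta$, and then all its coordinates have that sign. The response is an independent symmetric sign. All theoretical medians equal $\theta/(1/2+\theta)\in[\theta,2\theta]$. The condition $3\le a\le c\log p$ forces $p$ to be large. Each coordinate of a mixed point then falls on either side with probability at least $1/3$, so these laws belong to $\mathcal F_1$. They also satisfy the divergence bound.

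Let $\pi(\theta)$ be the probability that cut $1$ wins on $a$ i.i.d.\ points when the theoretical medians are used. Fix $a$ and $p$, and let $n\to\infty$ with $M\ge n$. The empirical and theoretical sides of the subsample agree with probability tending to one, so $\bar p\to\pi(\theta)$. By Theorem \ref{thm:free}, $\E_\theta Z\to\pi(\theta)^2$.

Draw $a$ points with $\theta=0$, and compare cutting at $0$ with cutting at the median $t$ associated with $\theta_1$. Consider the partitions that put all negative points on the left and at most one positive point on the left. Given the types, each variable cut at $t$ produces a given such partition with probability at least $\theta_13^{-a}$, independently over the variables. For $c$ small, all these partitions are produced except with probability $2^a\exp(-\sqrt p\,3^{-a})\le\theta_1$. Also, cut $1$ gives the same partition at $0$ and at $t$ except with probability $2a\theta_1$.

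Outside these two exceptional events, every partition available at $0$ is available at $t$, so if cut $1$ wins at $t$, it also wins at $0$. Now suppose that the first $a-2$ points are negative with response $-1$, and the last two are positive with responses $-1$ and $1$. This has probability $8^{-a}$. At $0$ all cuts tie, and cut $1$ wins. At $t$, outside the exceptional events, another cut separates the responses perfectly, and cut $1$ loses. Passing from $\theta=0$ to $\theta_1$ changes the law of the $a$ points by at most $a\theta_1$ in total variation. For $c$ small, we conclude that
\[
\pi(0)-\pi(\theta_1)\ge8^{-a}-(3a+1)\theta_1\ge8^{-a}/2 .
\]
Hence $\E_0Z-\E_{\theta_1}Z\ge64^{-a}/8$ for large $n$. For $n\ge p$, \eqref{eq:chain} then gives $\I_*\ge c\,64^{-a}\sqrt{p/n}$. Finally, $64^{-a}\ge p^{-1/4}$ when $c$ is small.
\end{proof}

\section{Proof of Theorem \ref{thm:final}: Final Rule List}

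\begin{proof}
The empirical quantiles of each variable are almost surely distinct. Linear dependence between indicators on $\R^p$ is therefore a property of the paths alone, and the post-treated list is determined by the selected set and the scanning order.

Next, fix a set of paths of bounded size. By \eqref{eq:boundary}, replacing one observation moves at most $d+1$ points into or out of each hyperrectangle, and changes one response. If a group retains $N\ge1$ of its points, its mean response changes by $O(d/N)$. So the vector of the $n$ fitted values of a rule changes by $O(d)$ in $\ell_1$-norm, and each entry of $(\hat\Sigma,\hat b)$ changes by $O(d/n)$. By \eqref{eq:pinelis},
\begin{equation}\label{eq:cov}
\|(\hat\Sigma,\hat b)-\E(\hat\Sigma,\hat b)\|_\psi\le C/\sqrt n\le C\eps .
\end{equation}
For positive semidefinite $\Sigma$, the solution $\beta$ of \eqref{eq:ridge} satisfies $\langle(\Sigma+\lambda I)\beta-b,\tilde\beta-\beta\rangle\ge0$ for all $\tilde\beta\ge0$. Taking $\tilde\beta=0$ gives $\|\beta\|_2\le\|b\|_2/\lambda$. Adding the inequalities for two problems gives
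\begin{equation}\label{eq:lip}
\lambda\|\beta-\beta'\|_2\le\|\Sigma-\Sigma'\|_{\rm op}\,\|b'\|_2/\lambda+\|b-b'\|_2 .
\end{equation}

\smallskip\noindent\textbf{(i) Original algorithm.}
We may assume that $\Delta_*>0$. Except with probability $Ce^{-\Delta_*^2/(4\eps^2)}$, we have $|\hat p-\bar p|<\Delta_*/2$ for all children of the root and of the paths of $\bP_{p_0}$. Then $\hP_{p_0}=\bP_{p_0}$, by the shortest-path argument of Section \ref{app:main}, and $\hat p$ and $\bar p$ induce the same scanning order. The post-treated list is thus the deterministic one, of size at most $K/p_0$.

On that list, put $\hat z=(\hat\Sigma+\lambda I)\hat\beta-\hat b$. By \eqref{eq:cov} and \eqref{eq:lip}, both $\|\hat\beta-\bar\beta\|_\infty$ and $\|\hat z-\bar z\|_\infty$ are less than $\Delta_*$, except with probability $2e^{-\Delta_*^2/(C\eps^2)}$. Complementary slackness gives $\bar\beta_P\bar z_P=\hat\beta_P\hat z_P=0$ for every $P$. So either $\bar\beta_P\ge\Delta_*$ and $\hat\beta_P>0$, or $\bar z_P\ge\Delta_*$, in which case $\hat z_P>0$ and $\hat\beta_P=0$. The final list is therefore the support of $\bar\beta$. A union bound over the two fits proves (i).

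\smallskip\noindent\textbf{(ii) Rounded algorithm.}
For a selected path, $\lceil\log_2(\hat p(P)/p_0)\rceil$ is the number of integers $l\ge0$ with $P\in\hP_{2^lp_0}$. The two post-treated lists therefore differ with probability at most
\[
\sum_{l\ge0}\frac1\tau\int_\tau^{2\tau}\P(\hat S_{2^lt}<1)\,dt\le\frac1\tau\int_\tau^1\P(\hat S_t<1)\,dt\le\frac\I{2\tau^2}\le C\eps .
\]
By \eqref{eq:light}, except with probability $C\eps$, both lists are contained in the deterministic set $\bP_{\tau/2}$, which has at most $2K/\tau$ elements. Let $R$ be the largest absolute difference between corresponding entries of $(\hat\Sigma,\hat b)$ and $(\hat\Sigma',\hat b')$, computed on this whole set. By \eqref{eq:cov}, $\E R\le C\eps$. When the two post-treated lists coincide and lie in $\bP_{\tau/2}$, \eqref{eq:lip} gives $\|\hat\beta-\hat\beta'\|_1\le CR$. The independent threshold $\eta$ then separates the two weights of some path with conditional probability at most $CR/\eta_0$. Taking expectations completes the proof.
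\end{proof}

\end{document}
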